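# A short proof of the characterization of strong duality in nonconvex optimization with a single inequality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** For a minimization problem with one inequality constraint and finite optimal value, Flores-Bazán, Flores-Bazán and Vera characterized strong duality by the pointedness of a planar cone together with a sign condition on a supremum of ratios. We give a short, self-contained proof of their theorem. The multiplier is written down at the outset and is verified by comparing two points at a time. Neither a separation theorem nor a classification of cones is needed. As in the original result, no convexity, Slater condition or existence of minimizers is assumed. The same argument reduces their eight-case description of pointedness to one inequality.

**Keywords** Strong duality · Nonconvex optimization · Pointed cone · Lagrange multiplier

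**Mathematics Subject Classification (2020)** 90C26 · 90C46 · 49N15

## 1 Introduction and statement of the problem

Let $C$ be any set and let $f,g:C\to\mathbb R$. We study the problem

$$\mu\doteq\inf_{\substack{g(x)\le 0\\ x\in C}} f(x) \tag{P}$$

together with its Lagrangian dual

$$\nu\doteq\sup_{\lambda\ge 0}\ \inf_{x\in C}\,[f(x)+\lambda g(x)]. \tag{D}$$

*Strong duality* means that $\mu=\nu$ and that the supremum in (D) is attained. We always assume that $\mu$ is finite; in particular, (P) is feasible.

Under this sole assumption, Flores-Bazán, Flores-Bazán and Vera [3, Theorem 4.4] proved that strong duality is equivalent to the conjunction of two conditions. The first is that a certain cone built from the image of $(f-\mu,g)$ be pointed. The second is that $g/(f-\mu)$ stay bounded away from zero on the set where $f<\mu$.

In [3], the necessity of pointedness is drawn from a multiplier theorem for cone constrained problems. For sufficiency, the cone is decomposed according to the signs of $f-\mu$ and $g$, and its pointedness is described by eight cases [3, Theorem 4.1]. The proof of that description is omitted there, and the reader is referred to three figures. The multipliers are then read off in a six-part statement [3, Corollary 4.2].

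The closest earlier work is that of Flores-Bazán, Hadjisavvas and Vera [4], which links the pointedness of such cones to a Gordan-type alternative. Among later contributions, [5] treats cone constraints and [2] treats quadratic problems. Hauser [6] derives the S-lemma from dual cone calculus in the plane, and De Lara and Hiriart-Urruty [1] study the S-procedure for general functions by convex separation under a Slater condition. The recent paper [7] characterizes strong duality for the sharp augmented Lagrangian, whose dual problem differs from (D).

Our purpose is to prove [3, Theorem 4.4], at full strength, directly from the definitions. We test the smallest possible candidate for a multiplier. If it fails at some point, then that point and one other yield two opposite nonzero vectors of the cone.

The theorem and the candidate both come from [3]. The passage from a convex combination with negative coordinates to the failure of pointedness is a two-point instance of the link found in [4]. Comparing lower and upper bounds for one unknown in pairs is classical: it is the step behind Fourier–Motzkin elimination [9, Sect. 12.2] and the Hahn–Banach theorem [8, Theorem 3.2]. What is offered here is the short proof obtained by combining these ideas. None of the cited results is used in it.

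Section 2 fixes the notation, and Sect. 3 contains the whole proof. Section 4, which is not needed for the main theorem, recovers the classification of [3] and describes all dual solutions.

## 2 Notation and preliminaries

We write $\mathbb R^2_{++}\doteq\{(u,v):u>0,\ v>0\}$, and $\operatorname{cone}(A)\doteq\bigcup_{t\ge0}tA$ for $A\subseteq\mathbb R^2$. As in [3], a cone, convex or not, is *pointed* if a finite sum of its elements vanishes only when every term does. Set

$$h\doteq f-\mu,\qquad G\doteq(h,g),\qquad Q\doteq\operatorname{cone}\big(G(C)+\mathbb R^2_{++}\big),\qquad S\doteq\{x\in C: h(x)<0\}.$$

By the definition of $\mu$, no point of $S$ is feasible, that is,

$$g(x)>0\qquad\forall\,x\in S. \tag{2.1}$$

Thus $S$ is the set denoted by $S_g^+(0)\cap S_f^-(\mu)$ in [3], and $Q$ is the cone denoted there by $\operatorname{cone}(F(C)-\mu(1,0)+\mathbb R^2_{++})$. When $S\ne\emptyset$ we put

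$$\beta\doteq\sup_{x\in S}\frac{g(x)}{h(x)}\ \in\ ]-\infty,0].$$

We call $\lambda\ge0$ a *multiplier* if

$$h(x)+\lambda g(x)\ge0\qquad\forall\,x\in C. \tag{2.2}$$

For $\lambda\ge0$ we have $f+\lambda g\le f$ on the feasible set, so $\nu\le\mu$. Hence strong duality holds exactly when a multiplier exists, and the multipliers are then the solutions of (D).

## 3 Characterizing strong duality: a two-point argument

The equivalence in the next theorem is [3, Theorem 4.4].

**Theorem 3.1** *Assume that $\mu$ is finite. Then $(a)$ and $(b)$ are equivalent:*

*$(a)$ strong duality holds for* (P)*;*

*$(b)$ $Q$ is pointed, and either $S=\emptyset$ or $[S\ne\emptyset$ and $\beta<0]$.*

*When they hold, a multiplier is given by $\lambda_0\doteq0$ if $S=\emptyset$, and by $\lambda_0\doteq-1/\beta$ otherwise.*

*Proof* $(a)\Longrightarrow(b)$: Let $\lambda$ be a multiplier. The linear form $(u,v)\mapsto u+\lambda v$ is nonnegative on $G(C)$ and positive on $\mathbb R^2_{++}$, hence positive on $Q\setminus\{0\}$. So $Q$ is pointed. If $x\in S$, then $\lambda g(x)\ge-h(x)>0$, whence $\lambda>0$ and $g(x)/h(x)\le-1/\lambda$. Thus $\beta\le-1/\lambda<0$ whenever $S\neq\emptyset$.

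$(b)\Longrightarrow(a)$: If $S=\emptyset$, then $0$ is a multiplier. Let $S\ne\emptyset$. It suffices to show that

$$g(y)\ge\beta h(y)\qquad\forall\,y\in C, \tag{3.1}$$

because division by $-\beta>0$ then gives (2.2) with $\lambda=-1/\beta$.

Suppose that $g(y)<\beta h(y)$. The definition of $\beta$ rules out $y\in S$, so $h(y)\ge0$. Taking $x\in S$ with $g(x)/h(x)$ close enough to $\beta$, we get $g(y)<g(x)h(y)/h(x)$. Since $g(x)>0$, we can choose $t$ with

$$0\le-\frac{h(y)}{h(x)}<t<-\frac{g(y)}{g(x)}.$$

As $h(x)<0<g(x)$, both coordinates of $tG(x)+G(y)$ are negative. Write this vector as $-(1+t)p$ with $p\in\mathbb R^2_{++}$. Then

$$t\,\big(G(x)+p\big)+\big(G(y)+p\big)=0.$$

Both terms lie in $Q$, and the first has a positive second coordinate. This contradicts the pointedness of $Q$, and (3.1) follows. □

*Remark 3.2* The eight cases of [3] can also be bypassed by separation. One shows that pointedness keeps $\operatorname{co}G(C)$ disjoint from $-\mathbb R^2_{++}$ (compare [4]), separates these sets, and checks the signs of the coefficients. This gives a nonzero pair $(\gamma,\lambda)\ge0$ with $\gamma h+\lambda g\ge0$ on $C$, as in [3, Theorem 3.1]. If $\gamma>0$ one divides by it, and if $\gamma=0$ a multiplier still has to be constructed from $\beta$. In the proof above, the separation theorem and the distinction between $\gamma>0$ and $\gamma=0$ are replaced by the choice of one number $t$ in an open interval.

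## 4 An application: pointedness and the set of dual solutions

The proof of (3.1) did not use $\beta<0$, and so it also yields a criterion for pointedness alone. Let $T\doteq\{y\in C:g(y)<0\}$. Then $h\ge0$ on $T$, and we define

$$\hat\alpha\doteq\inf_{y\in T}\frac{g(y)}{h(y)},$$

where the quotient is read as $-\infty$ if $h(y)=0$, and $\inf\emptyset=+\infty$. In this section we also put $\beta\doteq-\infty$ if $S=\emptyset$.

**Corollary 4.1** *Assume that $\mu$ is finite.*

*$(a)$ $Q$ is pointed if and only if $\beta\le\hat\alpha$.*

*$(b)$ If strong duality holds, then the solutions of* (D) *are the real numbers $\lambda$ satisfying*

$$\lambda_0\le\lambda\le\inf_{y\in T}\frac{h(y)}{-g(y)},$$

*with $\lambda_0$ as in Theorem 3.1.*

*Proof* $(a)$: If $S=\emptyset$, then $\beta=-\infty\le\hat\alpha$, and $Q$ is pointed by Theorem 3.1 because $0$ is a multiplier.

Let $S\ne\emptyset$. We have seen that pointedness implies (3.1). Conversely, (3.1) and $\beta\le0$ make the linear form $(u,v)\mapsto v-\beta u$ positive on $Q\setminus\{0\}$, so $Q$ is pointed. Now the inequality in (3.1) holds on $S$ by the definition of $\beta$. It holds outside $S\cup T$ because there $g\ge0\ge\beta h$. At $y\in T$ it is equivalent to $\beta\le g(y)/h(y)$, both inequalities being false if $h(y)=0$. Hence (3.1) is equivalent to $\beta\le\hat\alpha$.

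$(b)$: Let $\lambda\ge0$. The inequality in (2.2) is automatic outside $S\cup T$. It holds throughout $S$ exactly when $\lambda\ge\lambda_0$, and at $y\in T$ exactly when $\lambda\le h(y)/(-g(y))$. □

Part $(b)$ should be compared with [3, Corollary 4.2]. Part $(a)$ is equivalent to [3, Theorem 4.1], as the following table shows. When $T$ is nonempty and contains no minimizer of (P), $\hat\alpha$ is the number called $\alpha$ in [3].

| Situation | $\hat\alpha$ | $Q$ is pointed | Cases in [3, Theorem 4.1] |
|---|---|---|---|
| $T=\emptyset$ | $+\infty$ | always | $(a2)$, $(a5)$, $(b3)$ |
| $T$ contains a minimizer | $-\infty$ | iff $S=\emptyset$ | $(a1)$ |
| $T\ne\emptyset$ contains no minimizer, $\alpha=-\infty$ | $-\infty$ | iff $S=\emptyset$ | $(a4)$, $(b2)$ |
| $T\ne\emptyset$ contains no minimizer, $\alpha>-\infty$ | $\alpha$ | iff $S=\emptyset$ or $\beta\le\alpha$ | $(a3)$, $(b1)$ |

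We close with two examples showing that neither requirement in Theorem 3.1$(b)$ can be dropped.

*Example 4.2* Let $C=\mathbb R$, $f(x)=x$ and $g(x)=x^2$. Then $\mu=0$ and $T=\emptyset$, so $Q$ is pointed. However, $S=\,]-\infty,0[$ and $\beta=0$, so strong duality fails.

*Example 4.3* Let $C=\{-1,0,1\}$, $g(x)=x$, $f(-1)=1$, $f(0)=0$ and $f(1)=-2$. Then $\mu=0$ and $\beta=-1/2<0$. Since $\hat\alpha=-1<\beta$, the cone $Q$ is not pointed and strong duality fails. The argument of Sect. 3 detects this with $x=1$, $y=-1$ and $t=3/4$, for which $tG(x)+G(y)=(-1/2,-1/4)$.
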